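# Interface regularity in Helmholtz-filtered heat-conduction topology optimization: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local minimizers of thermal compliance with a Helmholtz density filter in two and three dimensions. The heat source is locally Lipschitz, the material law $K>0$ satisfies $K',K''>0$, and there is no perimeter penalty. We show that the unfiltered density of every local minimizer is the indicator function of a set. If $(\sqrt K)''>0$, this set has locally finite perimeter in the interior of the domain. In two dimensions, the whole interface then has locally finite length. In three dimensions, the essential boundary is a $C^3$ surface apart from a set of dimension at most one. Conversely, if $(\sqrt K)''<0$ somewhere, there are data whose unique global minimizer has infinitely many layers accumulating in the interior. For the SIMP law with exponent $p>1$, the perimeter is therefore locally finite for all such data if and only if $p\ge 2K_{\max}/(K_{\max}+K_{\min})$. In that range, adaptive meshes with $N$ elements approximate local minimizers on interior subdomains with $L^1$ error $O((N^{-1}\log N)^{1/(d-1)})$.

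**Mathematics Subject Classification.** 49N60, 49K20, 49Q10, 35R35, 65N50, 74P15

## 1. Introduction

This paper concerns the solutions of the design problem
$$
\min_{z\in\mathcal Z_{\rm ad}} f(z):=\langle q,S(z)\rangle,\qquad
\mathcal Z_{\rm ad}:=\Big\{z\in L^2(\Omega)\ \Big|\ 0\le z\le1,\ \int_\Omega z=v_0|\Omega|\Big\},\tag{1}
$$
where the temperature $u=S(z)$ and the filtered density $\rho=\mathbb Fz$ solve
$$
-\operatorname{div}(K(\rho)\nabla u)=q\qquad\text{and}\qquad -r\Delta\rho+\rho=z\qquad\text{in }\Omega\subset\mathbb R^d.\tag{2}
$$
Here $u=0$ on a part $\partial\Omega_D$ of the boundary, and all other boundary conditions are natural. The map $\mathbb F$ is the Helmholtz filter [14]. The usual material law is the solid isotropic material with penalization (SIMP),
$$
K(\rho)=K_{\min}+(K_{\max}-K_{\min})\rho^p,\qquad 0<K_{\min}<K_{\max},\quad p>1.\tag{3}
$$

Antil, Baraldi, Khandelwal and Kouri [3] solve (1) for $p=3$ with an adaptive finite-element trust-region method. Sharp interfaces are one of their motives for adaptivity, and their meshes do concentrate along the edges of the computed designs. Their convergence theorem establishes stationarity and does not describe these designs. The filter smooths $\rho$, but $z$ is a priori only bounded and measurable. It could be gray on a large set or have a fractal interface, and the possible gain from local refinement depends on which is the case.

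Bourdin [6] proved existence and weak convergence of discrete minimizers for filtered compliance problems; see [12] for an analysis with the Helmholtz filter. Papadopoulos [18] proved strong convergence to isolated local minimizers. Domínguez Corella and Wachsmuth [8] showed, for a large class of box-constrained problems, that global minimizers are two-valued after a generic linear perturbation. These results give no information on the interface. Finite perimeter is normally obtained by penalizing it [1], and the sharp-interface calculus in [19] assumes a regular level set.

We prove the following for $d\in\{2,3\}$, locally Lipschitz sources, and smooth laws with $K,K',K''>0$.

- If $(\sqrt K)''>0$, every local minimizer is the indicator function of a set of locally finite perimeter in $\Omega$. For $d=3$, the singular part of its essential boundary has dimension at most one (Theorem 1). We assume no genericity, isolation or sufficient second-order condition.
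- If $(\sqrt K)''<0$ at one point, then for suitable data the unique global minimizer has infinite perimeter in an interior ball (Theorem 2).
- For (3), these two cases are separated exactly by $p=2K_{\max}/(K_{\max}+K_{\min})$ (Theorem 3). The cubic law is always on the regular side.
- On the regular side, adaptive piecewise constant approximation on interior subdomains attains the $L^1$ order $N^{-1/(d-1)}$ up to a logarithm. If the interface is curved, uniform refinement attains at best $N^{-1/d}$ (Theorem 4).

All regularity statements are interior ones. We make no claim about the behavior at $\partial\Omega$.

The closest regularity results concern controls that enter a lower-order term. Mazari, Nadin and Privat [15] exclude intermediate values by oscillating perturbations, and Proposition 3 adapts this idea. Second variations are used to exclude singularities of unstable free boundaries by Monneau and Weiss [16], by Chanillo, Kenig and To [7], and by Ferreri, Mazari-Fouquer and Prunier [9]. From that literature we take the idea of weighting the interface by the reciprocal gradient of the switching function.

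In those problems, the PDE contribution to the second variation has a fixed sign at small scales. In (1) it does not: layers parallel to the heat flux lower the compliance, while layers across the flux can raise it, as is familiar from homogenization [17]. Moreover, the switching function is four derivatives smoother than the design, which permits chattering as in Fuller's problem [10]. Our proof identifies perturbations that have the favorable sign and are available whenever the interface is too large.

Section 2 derives a stability inequality for local minimizers. Section 3 uses it to prove regularity, and Section 4 constructs the counterexample. Section 5 gives the consequences for adaptive meshes.

## 2. Preliminary Results

We write $\|\cdot\|$ for the $L^2$ norm, $B_s(x)$ for open balls and $\mathcal H^k$ for Hausdorff measure. For $z=1_E$, the perimeter of $E$ in an open set $U$ is $|Dz|(U)$. The essential boundary $\partial^eE$ consists of the points of $\Omega$ at which neither $E$ nor its complement has density zero. We use slicing, the isoperimetric inequalities and the Gauss–Green formula for sets of finite perimeter [2, Chapter 3]. The Fourier transform is $\hat\mu(\xi)=\int e^{-i\xi\cdot x}\,d\mu(x)$, and $\omega:=\xi/|\xi|$. Constants $c,C>0$ may change from line to line.

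**Assumption 1 (Problem Data).**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected Lipschitz domain, $\partial\Omega_D$ has positive surface measure, $r>0$ and $0<v_0<1$.
2. The load $q$ is a nonzero element of $\mathcal U^*$, where $\mathcal U:=\{v\in H^1(\Omega)\mid v=0\text{ on }\partial\Omega_D\}$. As a distribution in $\Omega$, it is a locally Lipschitz function.
3. $K\in C([0,1])\cap C^\infty((0,1))$ is positive, and $K',K''>0$ on $(0,1)$.

Item 2 allows $q$ to include a boundary flux. Both topology optimization examples in [3] satisfy Assumption 1. Global minimizers exist because $\mathbb F$ is compact. The material law enters our analysis through
$$
\beta(t):=\frac{K(t)K''(t)}{2K'(t)^2}>0 .
$$

We call $z\in\mathcal Z_{\rm ad}$ a *local minimizer* if, for some $\varepsilon\in(0,1]$, we have $f(z)\le f(z')$ for all $z'\in\mathcal Z_{\rm ad}$ with $\|z'-z\|_{L^\infty}\le\varepsilon$. This includes local minimizers in $L^1$ or $L^2$. A *variation* of $z$ is a function $h$ with $z+h\in\mathcal Z_{\rm ad}$. In particular, $|h|\le1$ and $\int h=0$.

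Let $\mathcal A:=-r\Delta+1$. Its Neumann inverse $\mathbb F$ is self-adjoint, preserves positivity and fixes constants, so it is a contraction on $L^1(\Omega)$ and $L^\infty(\Omega)$. For $z\in\mathcal Z_{\rm ad}$, the values of $\rho=\mathbb Fz$ lie in a compact subset of $(0,1)$. This follows from the weak Harnack inequality [11, Theorem 8.18] for $\rho$ and $1-\rho$, applied at the boundary after flattening and even reflection.

Let $z,z'\in\mathcal Z_{\rm ad}$, $u=S(z)$, $\varphi=\mathbb F(z'-z)$ and $\delta K=K(\rho+\varphi)-K(\rho)$. Since $f(z')$ is the maximum of $2\langle q,u-v\rangle-\int K(\rho+\varphi)|\nabla(u-v)|^2$ over $v\in\mathcal U$, we have
$$
f(z')-f(z)=-\int_\Omega\delta K|\nabla u|^2+\max_{v\in\mathcal U}\int_\Omega\big(2\,\delta K\,\nabla u\cdot\nabla v-K(\rho+\varphi)|\nabla v|^2\big).\tag{4}
$$
Accordingly, we define $G:=K'(\rho)|\nabla u|^2$, the seminorm $\|\varphi\|_u:=\|\varphi\nabla u\|$, and
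$$
\mathcal N(\varphi):=\frac12\int_\Omega K''(\rho)\varphi^2|\nabla u|^2-\max_{v\in\mathcal U}\int_\Omega\big(2K'(\rho)\varphi\nabla u\cdot\nabla v-K(\rho)|\nabla v|^2\big).
$$
The quadratic form $\mathcal N$ is bounded with respect to $\|\cdot\|_u$.

**Proposition 1.** *Let Assumption 1 hold and let $z$ be a local minimizer. There is $\lambda>0$ such that the switching function $g:=\mathbb FG-\lambda$ satisfies*
$$
z=1\text{ a.e. on }\{g>0\},\qquad z=0\text{ a.e. on }\{g<0\},\qquad r\Delta g=g+\lambda-G.\tag{5}
$$
*Moreover, $\rho,u\in C^1(\Omega)$ and $g\in W^{4,m}_{\rm loc}(\Omega)$ for all $m<\infty$, so that $g\in C^{3,1/2}_{\rm loc}(\Omega)$. For variations $h$ with $\|\mathbb Fh\|_{L^\infty}$ small,*
$$
f(z+h)-f(z)=\int_\Omega|g||h|-\mathcal N(\mathbb Fh)+O\big(\|\mathbb Fh\|_{L^\infty}\|\mathbb Fh\|_u^2\big).\tag{6}
$$

*Proof.* Interior elliptic regularity [11] gives $\rho\in W^{2,m}_{\rm loc}$ and then $u\in C^2(\Omega)$. The equation
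$$
-\Delta u=\big(q+\nabla K(\rho)\cdot\nabla u\big)/K(\rho)\tag{7}
$$
now gives $u\in W^{3,m}_{\rm loc}$. Hence $G\in W^{2,m}_{\rm loc}$ and $\mathbb FG\in W^{4,m}_{\rm loc}$. Since $G\ge0$ and $G\not\equiv0$, the strong maximum principle gives $\mathbb FG>0$.

Taylor expansion of $K$ in (4) yields (6) with $-\int(\mathbb FG)h$ as its first term. Applying this to $th$ with $t\downarrow0$ shows that $\int(\mathbb FG)h\le0$ for every variation $h$. Therefore
$$
0<\lambda:=\operatorname*{ess\,sup}_{\{z<1\}}\mathbb FG\le\operatorname*{ess\,inf}_{\{z>0\}}\mathbb FG .
$$
This gives (5), and thus $-\int(\mathbb FG)h=-\int gh=\int|g||h|$. ∎

Let $B\Subset\Omega$ be a ball. We say that a finite signed measure $\mu$ is *attainable in $B$ with cost $a\ge0$* if there are $t_n\downarrow0$ and variations $h_n$, vanishing outside $B$, such that
$$
h_n/t_n\to\mu\quad\text{weakly-* in }C(\bar B)^*\qquad\text{and}\qquad\int|g||h_n|\le a\,t_n^2 .
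$$

**Proposition 2 (Stability).** *Let Assumption 1 hold, let $z$ be a local minimizer, and let $x_0\in\Omega$ satisfy $\nabla u(x_0)\ne0$. Choose the first coordinate axis in the direction of $\nabla u(x_0)$, and fix $0<\beta_0<\beta(\rho(x_0))$. There are a ball $B$ centered at $x_0$ and constants $C,R$ such that*
$$
\mathcal I(\mu):=\int_{|\xi|>1}(\beta_0-\omega_1^2)\frac{|\hat\mu(\xi)|^2}{|\xi|^4}\,d\xi\le Ca+C\int_{|\xi|<R}|\hat\mu(\xi)|^2\,d\xi\tag{8}
$$
*whenever $\mu$ is attainable in $B$ with cost $a$.*

*Proof.* Take $x_0=0$ and $B=B_\delta$, where $B_{4\delta}\Subset\Omega$ and $\delta$ is chosen below.

*Step 1: Localization of the filter.* Let $Y$ be the fundamental solution of $\mathcal A$ with $\hat Y=(1+r|\xi|^2)^{-1}$. It belongs to $L^2(\mathbb R^d)$ since $d\le3$. For bounded $h$ vanishing outside $B$, set $\psi=Y*h$. Choose $\chi\in C_c^\infty(B_{3\delta};[0,1])$ equal to one on $B_{2\delta}$, and put $T\psi=r(2\nabla\chi\cdot\nabla\psi+\psi\Delta\chi)$. Then
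$$
\mathbb Fh=\chi\psi+\mathbb FT\psi\quad\text{in }\Omega,\qquad \mathcal A((1-\chi)\psi)=T\psi\quad\text{in }\mathbb R^d.\tag{9}
$$
Because $\mathcal A\psi=0$ outside $\bar B$, interior estimates give $\|T\psi\|_{L^\infty}\le C\|\psi\|$. They also give $\|T\psi_n\|_{L^\infty}\to0$ for any sequence of such functions with $\psi_n\rightharpoonup0$ in $L^2$. In particular,
$$
\|\mathbb Fh\|_u\le C\|\psi\|\le C\|h\|_{L^1},\qquad\|\mathbb Fh\|_{L^\infty}\le C\|h\|.\tag{10}
$$

*Step 2: A Gårding inequality.* Let $b=(K'(\rho)^2|\nabla u|^2/K(\rho))(0)$ and fix $\beta_1$ with $\beta_0<\beta_1<\beta(\rho(0))$. We claim that, for small $\delta$, there are $C,R$ with
$$
\mathcal N(\mathbb Fh)\ge\frac{b}{(2\pi)^d}\int(\beta_1-\omega_1^2)|\hat\psi|^2-C\int_{|\xi|<R}|\hat\psi|^2.\tag{11}
$$
Otherwise, there are $h_n$ with $\|\psi_n\|=1$ that violate (11) for $C=R=n$. By (10), $\mathcal N(\mathbb Fh_n)$ is bounded, so $\psi_n\rightharpoonup0$. Put $\varphi_n=\chi\psi_n$. By (9), $\|\varphi_n-\psi_n\|\to0$ and $\mathcal N(\mathbb Fh_n)-\mathcal N(\varphi_n)\to0$.

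Let $v_n$ attain the maximum in $\mathcal N(\varphi_n)$. Then $\|\nabla v_n\|$ is bounded independently of $n$ and of small $\delta$. Also $v_n\rightharpoonup0$ in $\mathcal U$, so $\|v_n\|\to0$. Multiply $v_n$ by a function in $C_c^\infty(B_{4\delta};[0,1])$ that equals one on $B_{3\delta}$, and call the result $\tilde v_n$. This lowers the maximized integral by at most $o(1)$. Freezing the coefficients at the origin, we find that the maximum is at most
$$
2K'(\rho(0))|\nabla u(0)|\int\varphi_n\partial_1\tilde v_n-K(\rho(0))\int|\nabla\tilde v_n|^2+\epsilon_\delta+o(1),
$$
where $\epsilon_\delta\to0$ as $\delta\to0$. By Plancherel's theorem and Young's inequality, the first two terms are together at most $b(2\pi)^{-d}\int\omega_1^2|\hat\varphi_n|^2$. Freezing the coefficient in the first term of $\mathcal N$ as well, and enlarging $\epsilon_\delta$, gives
$$
\mathcal N(\mathbb Fh_n)\ge\frac b{(2\pi)^d}\int\big(\beta(\rho(0))-\omega_1^2\big)|\hat\psi_n|^2-\epsilon_\delta-o(1).
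$$
This is a contradiction once $\epsilon_\delta<b(\beta(\rho(0))-\beta_1)$.

*Step 3: Minimality.* For large $|\xi|$, we have $(\beta_1-\omega_1^2)(1+r|\xi|^2)^{-2}\ge(\beta_0-\omega_1^2)r^{-2}|\xi|^{-4}$. After enlarging $R$, (11) therefore gives
$$
\mathcal I(h)\le\frac{(2\pi)^dr^2}{b}\,\mathcal N(\mathbb Fh)+C\int_{|\xi|<R}|\hat h|^2 .\tag{12}
$$
Let $h_n,t_n$ be as in the definition of attainability. Then $\|h_n\|^2\le\|h_n\|_{L^1}=O(t_n)$. From $f(z+\varepsilon h_n)\ge f(z)$, (6) and (10), we obtain $\mathcal N(\mathbb Fh_n)\le at_n^2/\varepsilon+o(t_n^2)$. Apply (12) to $h_n/t_n$. The transforms $\hat h_n/t_n$ converge boundedly to $\hat\mu$, and $|\xi|^{-4}$ is integrable on $\{|\xi|>1\}$. Dominated convergence proves (8). ∎

## 3. Interface Regularity

Throughout this section, Assumption 1 holds and $z$ is a local minimizer. We first exclude intermediate values.

**Proposition 3.** *There is a measurable set $E\subset\Omega$ with $z=1_E$.*

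*Proof.* Suppose that $X=\{\tau\le z\le1-\tau\}$ has positive measure for some $\tau>0$. By (5), $g=0$ a.e. on $X$. Hence $\Delta g=0$ and $G=\lambda>0$ a.e. on $X$. We may thus apply Proposition 2 at a density point of $X$, which we take to be the origin.

Choose $\psi\in C_c^\infty(B_1)$ with $\int(\beta_0-\omega_1^2)|\hat\psi|^2>0$. Any nonzero test function has this property after sufficient compression in the second coordinate. Let $X_s=B_1\cap s^{-1}X$, and let $l_s$ be the $L^2(X_s)$ projection of $\Delta\psi$ onto the affine functions. Since $\Delta\psi$ is orthogonal to affine functions on $B_1$ and $|B_1\setminus X_s|\to0$,
$$
h_s:=(\Delta\psi-l_s)1_{X_s}\to\Delta\psi\quad\text{in }L^2\text{ as }s\to0.
$$
The moments of $h_s$ of order zero and one vanish, so $|\hat h_s(\xi)|\le C\min\{1,|\xi|^2\}$.

The function $\mu_s=s^{-d}h_s(\cdot/s)$ is bounded, has mean zero and vanishes outside $X\cap B_s$. For small $s$, it is therefore attainable with cost zero, and the right-hand side of (8) is $O(s^4)$. However, dominated convergence gives
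$$
s^{d-4}\mathcal I(\mu_s)=\int_{|\xi|>s}(\beta_0-\omega_1^2)\frac{|\hat h_s|^2}{|\xi|^4}\to\int(\beta_0-\omega_1^2)|\hat\psi|^2>0,
$$
which is a contradiction. ∎

The *interface* $\Gamma$ is the set of points of $\Omega$ whose neighborhoods all meet both $E$ and $\Omega\setminus E$ in positive measure. By (5),
$$
\Gamma_{\rm reg}:=\{g=0,\ \nabla g\ne0\}\subset\partial^eE\subset\Gamma\subset\{g=0\}.
$$
For an open set $U\Subset\Omega$, we measure how much material can be exchanged at small cost by
$$
\nu(U):=\liminf_{t\downarrow0}\frac1t\min\big\{|U\cap E\cap\{|g|\le t\}|,\ |(U\setminus E)\cap\{|g|\le t\}|\big\}.
$$
Let $\Sigma$ be the set of $x\in\Omega$ such that $\nu(U)=\infty$ for every such $U$ containing $x$.

**Proposition 4.**

1. *If $\nu(U)<\infty$, then $z\in BV(U)$ and $\int_U|\nabla g|^{-1}\,d|Dz|\le\nu(U)$.*
2. *Let $U_1,U_2\subset B$ be open with $\nu(U_i)>1/\ell$ for some $\ell>0$. Then there are probability measures $\pi_i$ on $\bar U_i$ such that $\pi_1-\pi_2$ is attainable in $B$ with cost $2\ell$.*

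*Proof.* For item 1, the two phases play symmetric roles, so we may assume that $|U\cap E\cap\{|g|\le t_n\}|/t_n\to\nu(U)$ for some $t_n\downarrow0$. Then $U\cap E\cap\{g=0\}$ is null, and $z_n=\min\{1,g_+/t_n\}$ converges to $z$ in $L^1(U)$. For $\tau>0$, lower semicontinuity gives
$$
\int_U\frac{d|Dz|}{|\nabla g|+\tau}\le\liminf_n\int_U\frac{|\nabla z_n|}{|\nabla g|+\tau}\le\liminf_n\frac{|U\cap\{0<g<t_n\}|}{t_n}\le\nu(U).
$$
Now let $\tau\downarrow0$.

For item 2, the sets $X_1=(U_1\setminus E)\cap\{|g|\le\ell t\}$ and $X_2=U_2\cap E\cap\{|g|\le\ell t\}$ have measure at least $t$ when $t$ is small. Hence $h_t=t(1_{X_1}/|X_1|-1_{X_2}/|X_2|)$ is a variation with $\int|g||h_t|\le2\ell t^2$. Pass to a weak-* convergent subsequence. ∎

For an open cube $U\Subset\Omega$ and $k\in\{1,2,3\}$, define
$$
M_k:=\sup_{x\in U,\,|\theta|=1}|\partial_\theta^kg(x)|,\qquad O_k:=\sup_{x,y\in U,\,|\theta|=1}|\partial_\theta^kg(x)-\partial_\theta^kg(y)|.
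$$

**Proposition 5.** *If $U$ has side length $\ell$ and $4O_k<M_k$ for some $k\in\{1,2,3\}$, then $|Dz|(U)\le C\ell^{d-1}$, where $C$ depends only on $d$.*

*Proof.* Choose $x$ and $\theta_0$ with $|\partial_{\theta_0}^kg(x)|\ge3M_k/4$. The polynomial $\theta\mapsto\partial_\theta^kg(x)$ is $CM_k$-Lipschitz on the unit sphere. Hence $\partial^k_\theta g$ has no zero in $U$ if $|\theta-\theta_0|\le c$. By Rolle's theorem, $g$ has at most $k$ zeros on each segment in $U$ parallel to such a $\theta$. Slicing and (5) give $|D_\theta z|(U)\le C\ell^{d-1}$. Apply this to a uniformly independent set of $d$ such directions. ∎

The main result requires the following property of the material law.

**Condition 1 (Penalization).** $(\sqrt K)''>0$ on $(0,1)$. Equivalently, $\beta>1/4$ on $(0,1)$.

**Theorem 1 (Regularity of the Interface).** *Let Assumption 1 and Condition 1 hold, and let $z$ be a local minimizer of (1). Then $z=1_E$ and*
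$$
|Dz|(U)<\infty\qquad\text{for every open }U\Subset\Omega.
$$
*The set $\Gamma_{\rm reg}$ is a $C^3$ hypersurface, and it is $C^\infty$ if $q$ is smooth in $\Omega$. In addition:*

1. *If $d=2$, then $\Gamma\setminus\Gamma_{\rm reg}$ is locally contained in a Lipschitz curve, and $\mathcal H^1(\Gamma\cap U)<\infty$ for every $U\Subset\Omega$.*
2. *If $d=3$, then $\partial^eE\setminus\Gamma_{\rm reg}$ is covered by countably many Lipschitz curves. In particular, it has Hausdorff dimension at most one.*

The proof occupies the rest of this section.

### 3.1 Reductions

The implicit function theorem shows that $\Gamma_{\rm reg}$ is $C^{3,1/2}$. Suppose that $q$ is smooth and that $\Gamma_{\rm reg}$ is $C^{k,1/2}$ for some $k\ge3$. We use the Schauder estimate for transmission problems [13, Chapter 3, §16]: if $v\in H^1$ and $\Delta v$ is piecewise $C^{k-2,1/2}$ up to such a surface, then $v$ is locally piecewise $C^{k,1/2}$. Repeated application to (2) and (7) shows that $\rho$ and $u$ are piecewise $C^{k,1/2}$. Hence the $C^1$ function $G$ is piecewise $C^{k-1,1/2}$. Since $\mathcal A\partial_ig=\partial_iG$, the gradient $\nabla g$ is piecewise $C^{k,1/2}$. Thus $\Gamma_{\rm reg}$ is $C^{k+1,1/2}$, and smoothness follows by induction.

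The remaining claims are local, so fix $x_0\in\Omega$. If $g(x_0)\neq0$, then $z$ is constant near $x_0$. If $g(x_0)=0$ and $\nabla u(x_0)=0$, then (5) gives $r\Delta g(x_0)=\lambda>0$. Proposition 5 with $k=2$ then bounds the perimeter in a small cube around $x_0$. For $d=2$, the set $\{\nabla g=0\}$ moreover lies in a $C^2$ curve near $x_0$, since $D^2g(x_0)\ne0$.

From now on, let $\nabla u(x_0)\ne0$. By Condition 1, we can apply Proposition 2 with $\beta_0>1/4$. We call a nonzero vector $\theta$ *transversal* if
$$
\theta_1^2\le(\beta_0-\tfrac14)|\theta|^2 .
$$
A set in which no two points differ by a transversal vector is contained in a Lipschitz graph over the first coordinate axis.

### 3.2 Two Dimensions

We first bound the amount of material that can be shifted in a transversal direction at a given cost.

**Proposition 6.** *Let $d=2$. There is a ball $B'\subset B$ centered at $x_0$ with the following property. Let $\theta$ be a transversal unit vector and let $P\ge0$ be a finite measure on $\bar B'$ of total mass $|P|$. If $\mu=-\partial_\theta P$ is a finite measure satisfying (8), then $|P|^2\le a$.*

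*Proof.* With $m(\omega)=(\beta_0-\omega_1^2)(\omega\cdot\theta)^2$, we have $\mathcal I(\mu)=\int_{|\xi|>1}m(\omega)|\xi|^{-2}|\hat P|^2$. The mean of $m$ over the unit circle is
$$
\bar m=\frac{\beta_0}2-\frac{1+2\theta_1^2}8\ge\frac14\Big(\beta_0-\frac14\Big)>0.\tag{13}
$$
For $x\ne0$ and $T>1$, a change of variables shows that
$$
\Big|\int_1^T\frac{\cos(t\,\omega\cdot x)-\cos(t|x|)}t\,dt\Big|\le2\log\frac{|x|}{|\omega\cdot x|},
$$
and the right-hand side is integrable in $\omega$. Since $m-\bar m$ has mean zero, the integrals $\int_{1<|\xi|<T}(m-\bar m)|\xi|^{-2}\cos(\xi\cdot x)\,d\xi$ are bounded uniformly in $x$, $T$ and $\theta$. Using $|\hat P(\xi)|^2=\iint\cos(\xi\cdot(x-y))\,dP\,dP$, we obtain
$$
\mathcal I(\mu)\ge\bar m\int_{|\xi|>1}|\xi|^{-2}|\hat P|^2-C|P|^2 .
$$
Let $B'$ have radius $s<1$. Because $P\ge0$, we have $|\hat P(\xi)|\ge|P|/2$ for $|\xi|\le1/s$. Also $|\hat\mu|\le R|P|$ for $|\xi|<R$. Therefore (8) gives $(c\log(1/s)-C)|P|^2\le Ca$, and it suffices to choose $s$ small. ∎

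**Finite perimeter.** The idea is to obtain one such shift from every four changes of phase along a transversal line.

*Step 1: Counting changes of phase.* Fix a transversal unit vector $\theta$. Take orthonormal coordinates $(x,y)$ with $y$ along $\theta$, and an open square $Q=J\times I\subset B'$ centered at $x_0$. We discard the null set of $x\in J$ for which $g(x,\cdot)\notin W^{4,1}(I)$ or the sign conditions in (5) fail on a set of $y$ of positive length.

An open interval $V\subset I$ is *mixed at $x$* if $z(x,\cdot)$ is not a.e. constant on $V$. In that case $g(x,\cdot)$ has a zero in $V$, and
$$
\liminf_{\tau\downarrow0}\frac1\tau\big|\{y\in V\mid z(x,y)=i,\ |g(x,y)|\le\tau\}\big|\ge\frac1{\sup_V|\partial_yg(x,\cdot)|},\qquad i=0,1.\tag{14}
$$
To see this for $i=1$, note that the left-hand side is infinite if $z=1$ and $g=0$ on a subset of $V$ of positive length. Otherwise $g(x,\cdot)$ is positive somewhere in $V$, so it takes all values in $(0,\tau)$ when $\tau$ is small. This gives (14). The case $i=0$ is the same.

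A *block* consists of four disjoint open intervals $V_1<V_2<V_3<V_4$ in $I$ with rational endpoints, such that $\operatorname{dist}(V_1,V_4)\ge|H|/2$, where $H$ is their convex hull. It is mixed at $x$ if all four intervals are. Let $n(x)$ be the supremum of the number of blocks that are mixed at $x$ and have disjoint hulls. Any $4k$ points in the support of $D_yz(x,\cdot)$ produce $k$ such blocks. Hence
$$
|D_\theta z|(Q)\le\int_J(4n(x)+3)\,dx .\tag{15}
$$

There are countably many finite families of blocks with disjoint hulls, and each is mixed on a measurable set of $x$. Enumerate them, and assign to each $x$ the first family of largest size among the first $k$ that are mixed at $x$, if there is one. By monotone convergence as $k\to\infty$, it suffices to bound
$$
L:=\sum_j|X_j|
$$
uniformly in the following situation. The sum is finite, $X_j\subset J$ is measurable, a block with hull $H_j$ is mixed at every $x\in X_j$, and the sets $X_j\times H_j$ are disjoint.

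*Step 2: The variation.* For $x\in X_j$, set $a_j(x)=\int_{H_j}(1+|\partial_y^4g(x,y)|)\,dy$. The function $g(x,\cdot)$ has four zeros in $H_j$, so each of its first three derivatives vanishes somewhere in $H_j$. Consequently,
$$
\sup_{H_j}|\partial_yg(x,\cdot)|<|H_j|^2a_j(x).\tag{16}
$$
For $t>0$, let $\tau=t|H_j|a_j(x)$. Using the outer intervals of the $j$-th block, define
$$
A^+=\{y\in V_4\mid z=0,\ |g|\le\tau\},\qquad A^-=\{y\in V_1\mid z=1,\ |g|\le\tau\}.
$$
Let $X_j(t)$ be the set of $x\in X_j$ for which both sets have length at least $t/|H_j|$. By (14) and (16), $|X_j(t)|\to|X_j|$ as $t\downarrow0$. Put
$$
h_t=\frac t{|H_j|}\Big(\frac{1_{A^+}}{|A^+|}-\frac{1_{A^-}}{|A^-|}\Big)\quad\text{on }X_j(t)\times H_j,
$$
and $h_t=0$ elsewhere. This is a variation, and
$$
\int|g||h_t|\le2t^2\sum_j\int_{X_j}a_j\,dx\le a\,t^2,\qquad a:=2\int_Q(1+|\partial_y^4g|).
$$

*Step 3: Conclusion.* The function $P_t=-t^{-1}\int_{-\infty}^yh_t$ is nonnegative and vanishes outside the sets $X_j(t)\times H_j$. On each of them it is at most $1/|H_j|$, with equality between $V_1$ and $V_4$. The functions $h_t/t=-\partial_\theta P_t$ are bounded in $L^1$. Along a subsequence, we thus obtain a measure $\mu=-\partial_\theta P$ that is attainable with cost $a$, where $P\ge0$ and $|P|\ge L/2$. Proposition 6 gives $L\le2\sqrt a$, so (15) is finite. Two independent transversal directions show that $z$ is of bounded variation near $x_0$.

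**Proof of item 1.** Suppose that $x,y\in\Sigma\cap B'$ and that $x-y$ is transversal. Apply Proposition 4.2 to shrinking neighborhoods of $x$ and $y$, with $\ell\to0$. By dominated convergence, $\delta_x-\delta_y$ satisfies (8) with $a=0$. This measure equals $-\partial_\theta P$, where $\theta=(x-y)/|x-y|$ and $P$ is arclength on the segment $[y,x]$. That contradicts Proposition 6. Hence $\Sigma\cap B'$ lies in a Lipschitz curve.

It remains to show that $\Gamma\setminus\Gamma_{\rm reg}\subset\Sigma$. Suppose that $x\in\Gamma\setminus\Sigma$ and $\nabla g(x)=0$. Since $|Dz|$ has no atoms, Proposition 4.1 gives
$$
\kappa(s):=\int_{B_s(x)}|\nabla g|^{-1}\,d|Dz|\to0\qquad\text{as }s\to0 .\tag{17}
$$
As $|\nabla g|\le Cs$ on $B_s(x)$, it follows that $|Dz|(B_s(x))=o(s)$. A nonconstant indicator function on a circle has variation at least two. Slicing in polar coordinates thus yields, for small $s$, a radius $t\in(s/2,s)$ for which the trace of $z$ on $\partial B_t(x)$ is constant.

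Let $D\subset B_t(x)$ be the set where $z$ takes the other value. Then $|D|>0$ because $x\in\Gamma$, and $D$ has perimeter $|Dz|(B_t(x))$. By (17), almost every point of the reduced boundary of $D$ lies in $\Gamma_{\rm reg}$. Its outer normal there is $\pm\nabla g/|\nabla g|$, with a fixed sign. The isoperimetric inequality, the Cauchy–Schwarz inequality and the Gauss–Green formula give
$$
4\pi|D|\le\kappa(s)\int_{B_t(x)}|\nabla g|\,d|Dz|=\kappa(s)\Big|\int_D\Delta g\Big|\le C\kappa(s)|D|.
$$
This contradicts (17). Finally, $\mathcal H^1(\Gamma_{\rm reg}\cap U)\le|Dz|(U)$, which completes item 1.

### 3.3 Three Dimensions

Here the sets on which $\nu$ is large are confined near a curve at every scale.

**Proposition 7.** *Let $d=3$. There are a ball $B'\subset B$ centered at $x_0$ and a constant $C_0$ with the following property. Let $0<\ell\le1$, let $x,y\in B'$ with $x-y$ transversal, and let $U_1\subset B\cap B_{2\ell}(x)$ and $U_2\subset B\cap B_{2\ell}(y)$ be open with $\nu(U_i)>1/\ell$. Then $|x-y|\le C_0\ell$.*

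*Proof.* For $s\in\mathbb R$ and a unit vector $n$,
$$
\int_0^\infty\frac{1-\cos(st)}{t^2}\,dt=\frac\pi2|s|,\qquad\int_{S^2}|\omega\cdot n|\,d\omega=2\pi,\qquad\int_{S^2}\omega_1^2|\omega\cdot n|\,d\omega=\frac\pi2(1+n_1^2).
$$
Therefore
$$
\Phi(w):=\int_{\mathbb R^3}(\beta_0-\omega_1^2)\frac{1-\cos(\xi\cdot w)}{|\xi|^4}\,d\xi=\pi^2|w|\Big(\beta_0-\frac14-\frac{w_1^2}{4|w|^2}\Big).\tag{18}
$$
This function is Lipschitz, and $\Phi(w)\ge c|w|$ for transversal $w$.

Let $\mu=\pi_1-\pi_2$ be given by Proposition 4.2. It has total mass zero, so
$$
\int_{\mathbb R^3}(\beta_0-\omega_1^2)\frac{|\hat\mu|^2}{|\xi|^4}\,d\xi=-\iint\Phi(w-w')\,d\mu(w)\,d\mu(w')\ge2\Phi(x-y)-C\ell .
$$
Moreover, $|\hat\mu(\xi)|\le(|x-y|+4\ell)|\xi|$. This controls both the part $|\xi|\le1$ of the integral above and the last term of (8). We obtain
$$
c|x-y|\le C\ell+C|x-y|^2 .
$$
The quadratic term is absorbed if $B'$ is small. ∎

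**Finite perimeter.** For a closed cube $Q$ of side $\ell$, let $Q^*$ be the concentric open cube of side $2\ell$. Fix a closed cube $Q_0$ centered at $x_0$ and parallel to the axes, with side $\ell_0\le1$ and $Q_0^*\subset B'$. A dyadic subcube $Q$ of side $\ell_j=2^{-j}\ell_0$ is *heavy* if $\nu(Q^*)>1/\ell_j$, and *light* otherwise. The parent of a heavy cube is heavy.

The cubes of generation $j$ form $2^j$ layers perpendicular to the first axis. Distinct centers in one layer differ by a transversal vector. By Proposition 7, each layer contains a bounded number of heavy cubes. Generation $j$ therefore contains at most $C2^j$ heavy cubes, and at most $C2^j$ maximal light cubes.

Every light cube $Q$ of side $\ell$ satisfies
$$
|Dz|(Q^*)\le C\ell^{3/2}.\tag{19}
$$
This is clear if Proposition 5 applies to $Q^*$. Otherwise $M_k\le4O_k$ for $k=1,2,3$. We have $O_3\le C\ell^{1/2}$ by Proposition 1, and $O_k\le C\ell M_{k+1}$ for $k=1,2$. Thus $M_1\le C\ell^{5/2}$, and Proposition 4.1 gives $|Dz|(Q^*)\le M_1\nu(Q^*)\le C\ell^{3/2}$.

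Let $U$ be the union of the sets $Q^*$ over all maximal light cubes. By (19),
$$
|Dz|(U)\le C\sum_{j\ge0}2^j\,2^{-3j/2}<\infty .
$$
Let $T_j$ be the union of the heavy cubes of generation $j$, so that $Q_0\setminus T_j\subset U$. Set $\zeta_j=\min\{1,(\operatorname{dist}(\cdot,T_j)/\ell_j-1)_+\}$. Then $|\{\zeta_j\ne1\}|\le C2^j\ell_j^3$ and $\int|\nabla\zeta_j|\le C2^j\ell_j^2$, and both tend to zero. Hence $\zeta_jz\to z$ in $L^1(Q_0)$, and lower semicontinuity gives $|Dz|(\operatorname{int}Q_0)\le|Dz|(U)<\infty$.

**Proof of item 2.** Letting $\ell\to0$ in Proposition 7 shows that $\Sigma\cap B'$ lies in a Lipschitz curve. Thus $\Sigma\cap\{\nabla u\ne0\}$ is covered by countably many such curves. Now let $x$ be any point of $\partial^eE\setminus\Gamma_{\rm reg}$, so that $g(x)=0$ and $\nabla g(x)=0$.

If $D^2g(x)$ has rank at least two, then $\{\nabla g=0\}$ lies in a $C^2$ curve near $x$. Countably many curves cover all such points. Rank one is impossible, since $g$ would then have a strict sign on a set of density one at $x$.

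If $D^2g(x)=0$, then $G(x)=\lambda$ by (5), so $\nabla u(x)\ne0$. Also $|\nabla g|\le Cs^2$ on $B_s(x)$. Since $x\in\partial^eE$, there is a sequence $s\to0$ along which both phases occupy a fixed fraction of $B_s(x)$. The relative isoperimetric inequality gives $|Dz|(B_s(x))\ge cs^2$, and hence $\int_{B_s(x)}|\nabla g|^{-1}d|Dz|\ge c$ along this sequence. As $|Dz|$ has no atoms, Proposition 4.1 shows that $x\in\Sigma$. This completes the proof of Theorem 1. ∎

## 4. Sharpness of the Penalization Condition

The value $\beta=1/4$ arose from different computations in (13) and (18). We now show that it is the true threshold in both dimensions.

**Theorem 2 (Infinitely Many Layers).** *Let $d\in\{2,3\}$, let $K$ satisfy Assumption 1.3, and suppose that $(\sqrt K)''(\rho_0)<0$ for some $\rho_0\in(0,1)$. There are data satisfying Assumption 1 for which (1) has a unique global minimizer $z$, and $|Dz|(U)=\infty$ for some ball $U\Subset\Omega$. The domain is a box, and the load is a Lipschitz source together with a constant flux through one face.*

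*Proof.* Write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and let
$$
I=(-\rho_0,1-\rho_0),\qquad\Omega=I\times(0,W)^{d-1},\qquad\partial\Omega_D=\partial\Omega\cap\{x=-\rho_0\},
$$
with $W\le1$. Since $\beta(\rho_0)<1/4$, we can fix $\gamma,\gamma'$ with $\sqrt{\beta(\rho_0)}<\gamma<\gamma'<1/2$. Put
$$
b=\frac{K'(\rho_0)}{K(\rho_0)},\qquad\epsilon=\frac{(\gamma'-\gamma)^2}{8b}.
$$
The parameters $\eta,r,\Lambda,\delta,W$ below are chosen in this order. The small number $\eta$ is determined in Step 2, and the large number $\Lambda$, which depends only on $\epsilon$, in Step 4.

*Step 1: The data.* By even reflection, $\mathbb Fz'$ is the convolution of $Y$ with an extension of $z'$. If $0\le z'\le1$, its gradient is therefore bounded by $\|\nabla Y\|_{L^1}=Cr^{-1/2}$. Choose $r\ge1$ such that all these functions oscillate by at most $\eta$ on $\Omega$.

Let $g_0(x)=x^4$ for $x\le0$ and $g_0(x)=x^4\sin(\log x)$ for $x>0$. Take $\chi\in C_c^\infty((-2,2);[0,1])$ equal to one on $[-1,1]$. For small $\delta\le\eta$ with $\sin(\log\delta)=-1$, define
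$$
g(x)=\Lambda\big[\chi(x/\delta)g_0(x)-(1-\chi(x/\delta))\,\delta^4\operatorname{sgn}x\big].
$$
Then $g\in W^{4,\infty}(I)$ is constant near both endpoints, positive for $x<0$ and negative for $x\ge\delta$. Moreover, $|g|\ge\Lambda\delta^4/2$ for $|x|\ge\delta$. Since $|g|+|g''|\le C\Lambda\delta^2$, we can choose $\delta$ so that $G:=1+g-rg''$ satisfies $|G-1|\le\eta$. Set
$$
z=1_{\{g>0\}},\qquad\rho=\mathbb Fz,\qquad\sigma=K(\rho)\sqrt{G/K'(\rho)},\qquad\langle q,v\rangle=\int_\Omega\sigma\,\partial_xv,
$$
and let $v_0\in[\rho_0,\rho_0+\delta]$ be the mean of $z$.

The function $\sigma$ depends only on $x$ and belongs to $W^{2,\infty}(I)$. Thus $q$ consists of the Lipschitz source $-\sigma'$ and a constant flux at $x=1-\rho_0$. The design $z$ jumps at $x=e^{-j\pi}$ for all large $j$, so it has infinite perimeter near every point of $\Omega\cap\{x=0\}$. It remains to prove optimality.

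*Step 2: A lower bound for competitors.* Let $z'=z+h\in\mathcal Z_{\rm ad}$, and denote averages over $y$ by a bar. All feasible filtered densities lie within $2\eta$ of $\rho_0$. The state $\tilde u=S(\bar z')$ depends only on $x$ and satisfies $\partial_x\tilde u=\sigma/K(\mathbb F\bar z')$. Hence $f(\bar z')=\int\sigma^2/K(\mathbb F\bar z')$, and likewise for $z$.

The function $1/K$ is convex near $\rho_0$ because $\beta(\rho_0)<1$. Since $\mathbb FG=1+g$, we obtain
$$
f(\bar z')-f(z)\ge-\int G\,\mathbb F\bar h=-\int gh=\int|g||h|.\tag{20}
$$
Next put $\varphi=\mathbb F(h-\bar h)$, and define a seminorm $M\le\|\cdot\|$ by
$$
M(\varphi)^2:=\max_{v\in\mathcal U}\int_\Omega\big(2\varphi\,\partial_xv-|\nabla v|^2\big).
$$
Apply (4) with base point $\bar z'$. The term linear in $\varphi$ vanishes because $\bar\varphi=0$. Since $\partial_x\tilde u=K'(\rho_0)^{-1/2}+O(\eta)$, we find
$$
f(z')-f(\bar z')=b\big(M(\varphi)^2-\beta(\rho_0)\|\varphi\|^2\big)+O(\eta)\|\varphi\|^2\ge b\big(M(\varphi)^2-\gamma^2\|\varphi\|^2\big).\tag{21}
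$$
The implied constant depends only on $K$ and $\rho_0$, and we fix $\eta$ so that the last inequality holds.

*Step 3: Perturbations generated on the plane $x=0$.* Let $c_k(y)$, $k\in(\pi/W)\mathbb N_0^{d-1}$, be the orthonormal cosine basis of the cross section. Let $\mathcal V$ consist of the finite sums $\sum_{k\ne0}v_k(x)c_k(y)$ with
$$
v_k\in H^2(I),\qquad v_k'=0\text{ on }\partial I,\qquad v_k(0)=v_k'(0)=0 .
$$
Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_1$ is the orthogonal projection of $\varphi$ onto the closure of $\mathcal A\mathcal V$ in $L^2(\Omega)$. We claim that, for small $W$,
$$
M(\varphi_0)\ge\gamma'\|\varphi_0\|.\tag{22}
$$

The mode $k=0$ of $\varphi_0$ vanishes. By orthogonality, the mode $\varphi_{0,k}$ with $k\neq0$ is a linear combination of
$$
1_{\{x<0\}}\cosh(\kappa(x+\rho_0))\quad\text{and}\quad1_{\{x>0\}}\cosh(\kappa(1-\rho_0-x)),\qquad\kappa^2=|k|^2+1/r .
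$$
The definition of $M$ decouples over the modes, and $|k|\ge\pi/W$. It thus suffices to show that, for large $|k|$, every such combination $\psi$ of unit norm satisfies
$$
\sup_{v\in C_c^\infty(I)}\int_I\big(2\psi v'-v'^2-|k|^2v^2\big)\ge\gamma'^2 .\tag{23}
$$
Take any sequence of such combinations with $|k|\to\infty$. Along a subsequence, the functions $|k|^{-1/2}\psi(\cdot/|k|)$, extended by zero, converge in $L^2(\mathbb R)$ to
$$
\Psi(x)=(a_1+a_2\operatorname{sgn}x)e^{-|x|},\qquad a_1^2+a_2^2=1.
$$
Every $V\in C_c^\infty(\mathbb R)$ gives an admissible $v=|k|^{-1/2}V(|k|\,\cdot)$ for large $|k|$. The lower limit of the left-hand side of (23) is therefore at least
$$
\sup_V\int_{\mathbb R}\big(2\Psi V'-V'^2-V^2\big)=\frac1{2\pi}\int_{\mathbb R}\frac{t^2}{1+t^2}\,\frac{4(a_1^2+a_2^2t^2)}{(1+t^2)^2}\,dt=\frac{a_1^2+3a_2^2}4\ge\frac14 .
$$
Since $\gamma'<1/2$, this proves (23) and (22).

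*Step 4: The remaining part of the perturbation.* We claim that
$$
\|\varphi_1\|^2\le4\epsilon\int|g||h|.\tag{24}
$$
First let $v\in H^2(I)$ with $v(0)=v'(0)=0$. For $s=2^{-j}\delta$ with $j\ge1$, put $I_s=\{s\le|x|\le2s\}$ and $m_s=\max_{I_s}|v|$. On $I_s$ we have $|g|\ge\Lambda s^4|\sin\log|x||$, so $|I_s\cap\{|g|\le m_s\}|\le Cm_s/(\Lambda s^3)$. Consequently,
$$
\int_{I_s}(|v|-|g|)_+\le\frac{Cm_s^2}{\Lambda s^3}\le\frac C\Lambda\int_{I_s}\Big(\frac{v^2}{x^4}+\frac{v'^2}{x^2}\Big).
$$
Summation and Hardy's inequalities bound the integral over $|x|\le\delta$ by $(C/\Lambda)\int_I|v''|^2$, with an absolute constant $C$. For $|x|\ge\delta$, we have $(|v|-|g|)_+\le v^2/(4|g|)\le v^2/(2\Lambda\delta^4)$.

Now let $v\in\mathcal V$. Expansion in the Neumann eigenfunctions of $\Omega$ gives $\|\partial_x^2v\|\le\|\mathcal Av\|$ and $\|v\|\le W^2\|\mathcal Av\|$. Since $|h|\le1$ and $\bar v=0$,
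$$
\int\varphi\,\mathcal Av=\int hv\le\int|g||h|+\int(|v|-|g|)_+\le\int|g||h|+\Big(\frac C\Lambda+\frac{W^4}{2\Lambda\delta^4}\Big)\|\mathcal Av\|^2 .
$$
We fix $\Lambda$ with $C/\Lambda\le\epsilon/2$. We then take $W$ so small that the bracket is at most $\epsilon$ and (22) holds. Letting $\mathcal Av\to\varphi_1/(2\epsilon)$ proves (24).

*Step 5: Conclusion.* If $M(\varphi)\ge\gamma\|\varphi\|$, the right-hand side of (21) is nonnegative. Otherwise, (22) gives
$$
\gamma'(\|\varphi\|-\|\varphi_1\|)\le M(\varphi_0)\le M(\varphi)+\|\varphi_1\|\le\gamma\|\varphi\|+\|\varphi_1\|,
$$
so that $\|\varphi\|\le2\|\varphi_1\|/(\gamma'-\gamma)$. By (24) and the choice of $\epsilon$, the right-hand side of (21) is then at least $-\frac12\int|g||h|$. In both cases, adding (20) yields
$$
f(z')-f(z)\ge\frac12\int_\Omega|g||z'-z|\qquad\forall\,z'\in\mathcal Z_{\rm ad}.
$$
As $g\ne0$ a.e., $z$ is the unique global minimizer. ∎

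For SIMP, Theorems 1 and 2 cover every exponent.

**Theorem 3 (Critical SIMP Exponent).** *Let $d\in\{2,3\}$ and let $K$ be given by (3). The following are equivalent.*

1. *For all data satisfying Assumption 1, every local minimizer of (1) is the indicator function of a set of locally finite perimeter in $\Omega$.*
2. *For all such data, every global minimizer has this property.*
3. $p\ge\dfrac{2K_{\max}}{K_{\max}+K_{\min}}$.

*Proof.* The function
$$
\beta(t)=\frac{p-1}{2p}\Big(1+\frac{K_{\min}}{(K_{\max}-K_{\min})t^p}\Big)
$$
is strictly decreasing, and item 3 is equivalent to $\beta(1)\ge1/4$. If item 3 holds, then so does Condition 1, and Theorem 1 gives item 1. Item 1 implies item 2. If item 3 fails, then $\beta<1/4$ near $t=1$, and item 2 fails by Theorem 2. ∎

## 5. Adaptive Finite Elements

The method in [3] represents the design by piecewise constants on nested meshes. Proposition 3 already has a consequence for such sequences. Under Assumption 1, if $z_k\in\mathcal Z_{\rm ad}$ converges weakly to a local minimizer $z$, then
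$$
\|z_k-z\|_{L^1}=\int(1-2z)(z_k-z)\to0 .
$$
Thus neither gray regions nor checkerboards of fixed volume can persist in $z_k$. This implication is a standard property of two-valued limits, cf. [8].

Theorem 1 provides rates. Let $D\Subset\Omega$ be an open polyhedron with a triangulation $\mathcal T_0$ that satisfies the matching condition for newest-vertex bisection. We use two properties of this refinement [4, 20]. The simplices are uniformly shape regular, with finitely many face normals. A partition obtained by $n$ bisections has a conforming refinement with at most $\#\mathcal T_0+Cn$ elements. For a refinement $\mathcal T$, let $\mathcal E(\mathcal T)$ be the $L^1(D)$ distance from $z$ to the piecewise constants on $\mathcal T$.

**Theorem 4 (Approximation Rates).** *Let Assumption 1 and Condition 1 hold, and let $z$ be a local minimizer. For every $N\ge\max\{2,\#\mathcal T_0\}$, there is a conforming bisection mesh $\mathcal T$ of $D$ with at most $N$ elements such that*
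$$
\mathcal E(\mathcal T)\le C\big(N^{-1}\log N\big)^{1/(d-1)} .
$$
*Suppose in addition that the second fundamental form of $\Gamma_{\rm reg}$ is nonzero at some point of $D$. Then every conforming bisection mesh with $N$ elements satisfies $\mathcal E(\mathcal T)\ge cN^{-1/(d-1)}$, and uniform refinements satisfy $\mathcal E(\mathcal T)\ge cN^{-1/d}$. The constants are independent of $N$.*

*Proof.* We use the greedy subdivision of Birman and Solomyak [5]. By the relative isoperimetric inequality, the error on a simplex $T$ is
$$
\mathcal E_T=\min\{|T\cap E|,|T\setminus E|\}\le C|Dz|(\operatorname{int}T)^{d/(d-1)}.
$$
Given a small $\delta>0$, bisect simplices as long as $\mathcal E_T>\delta^d$. A bisected simplex has $|T|>\delta^d$, so only $O(\log(1/\delta))$ generations occur. It also has $|Dz|(\operatorname{int}T)\ge c\delta^{d-1}$. By Theorem 1, each generation therefore contains at most $C\delta^{1-d}$ bisected simplices.

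On the final partition, $\mathcal E_T\le\delta\,\mathcal E_T^{(d-1)/d}\le C\delta|Dz|(\operatorname{int}T)$, so the total error is at most $C\delta$. The conforming closure has $O(\delta^{1-d}\log(1/\delta))$ elements and no larger error. This proves the upper bound.

Under the curvature hypothesis, there is a piece of $\Gamma_{\rm reg}\cap D$ whose normals stay away from the finitely many face normals and their negatives. For small $\delta$, choose at least $c\delta^{1-d}$ disjoint balls $B_{2\delta}(x_i)\subset D$ centered on this piece.

Suppose that $B_{2\delta}(x_i)$ contains no element. Then every element meeting $B_\delta(x_i)$ has diameter at least $\delta$, and shape regularity bounds the number of these elements. Their faces are uniformly transverse to $\Gamma_{\rm reg}$. The part of $\Gamma_{\rm reg}\cap B_{\delta/2}(x_i)$ within distance $\tau\delta$ of a face thus has measure at most $C\tau\delta^{d-1}$. For a small fixed $\tau$, some ball of radius $\tau\delta$ centered on $\Gamma_{\rm reg}\cap B_{\delta/2}(x_i)$ therefore lies in a single element. Every piecewise constant has error at least $c\delta^d$ on that ball.

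If $\delta$ is a small multiple of $N^{-1/(d-1)}$, at least half of the balls contain no element. For uniform refinements, the same holds when $\delta$ is a small multiple of $N^{-1/d}$. In both cases, summation gives $\mathcal E(\mathcal T)\ge c\delta$. ∎

For the planar cubic SIMP examples of [3], local minimizers can thus be approximated in the interior at order $N^{-1}\log N$. Uniform refinement is limited to $N^{-1/2}$ wherever the interface is curved. Theorem 4 concerns the best possible meshes. It does not assert that the trust-region iterates of [3] converge to a local minimizer, or that their marking strategy finds these meshes.

## References

[1] L. Ambrosio and G. Buttazzo. An optimal design problem with perimeter penalization. *Calc. Var. Partial Differential Equations*, 1:55–69, 1993.

[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

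[3] H. Antil, R. J. Baraldi, R. Khandelwal, and D. P. Kouri. An online adaptive finite-element method for nonsmooth PDE-constrained optimization. arXiv:2604.24065, 2026.

[4] P. Binev, W. Dahmen, and R. DeVore. Adaptive finite element methods with convergence rates. *Numer. Math.*, 97:219–268, 2004.

[5] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73(115):331–355, 1967.

[6] B. Bourdin. Filters in topology optimization. *Int. J. Numer. Methods Eng.*, 50:2143–2158, 2001.

[7] S. Chanillo, C. E. Kenig, and T. To. Regularity of the minimizers in the composite membrane problem in $\mathbb R^2$. *J. Funct. Anal.*, 255:2299–2320, 2008.

[8] A. Domínguez Corella and G. Wachsmuth. Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418, 2023.

[9] L. Ferreri, I. Mazari-Fouquer, and R. Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694, 2026.

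[10] A. T. Fuller. Study of an optimum non-linear control system. *J. Electronics and Control*, 15:63–71, 1963.

[11] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[12] B. Keith, D. Kim, B. S. Lazarov, and T. M. Surowiec. Analysis of the SiMPL method for density-based topology optimization. arXiv:2409.19341, 2024.

[13] O. A. Ladyzhenskaya and N. N. Ural'tseva. *Linear and Quasilinear Elliptic Equations*. Academic Press, 1968.

[14] B. S. Lazarov and O. Sigmund. Filters in topology optimization based on Helmholtz-type differential equations. *Int. J. Numer. Methods Eng.*, 86:765–781, 2011.

[15] I. Mazari, G. Nadin, and Y. Privat. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. *Comm. Partial Differential Equations*, 47:797–828, 2022.

[16] R. Monneau and G. S. Weiss. An unstable elliptic free boundary problem arising in solid combustion. *Duke Math. J.*, 136:321–341, 2007.

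[17] F. Murat and L. Tartar. Calculus of variations and homogenization. In *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997.

[18] I. P. A. Papadopoulos. Numerical analysis of the SIMP model for the topology optimization problem of minimizing compliance in linear elasticity. arXiv:2211.04249, 2022.

[19] V. H. Schulz. A Riemannian view on topology optimization. arXiv:2612.29106, 2026.

[20] R. Stevenson. The completion of locally refined simplicial partitions created by bisection. *Math. Comp.*, 77:227–241, 2008.
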